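# From Log-Concavity to Total Positivity by Convolving with Bernoulli Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morina, Łatuszyński, Nayar and Wendland speed up their Dice Enterprise by convolving the coefficients of a ladder with fair Bernoulli trials until they become log-concave. Positivity and log-concavity are the first two orders of total positivity, and we ask which order a given number of trials produces. Suppose that the normalising polynomial of a univariate ladder is positive on $[0,1]$ and has a non-real zero. We prove that the order reached at degree $N$ is $(\tau_*+o(1))N$, where $|p|+|1-p|=1+2\tau_*$ is the smallest ellipse with foci $0$ and $1$ through a non-real zero. If the non-real zeros on this ellipse are simple, we also find the next term, which is $N^{1/3}$ times an explicit multiple of the first zero of the Airy function. A by-product is a non-asymptotic bound on the number of trials needed for any given order, including log-concavity.

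## 1 Introduction

A theorem of Pólya from 1928 [14] implies that a polynomial which is positive on $[0,\infty)$ has positive coefficients after multiplication by a high power of $1+x$. Morina, Łatuszyński, Nayar and Wendland [11] use this multiplication twice. First it turns a rational function into a *ladder*, a distribution that can be sampled with a coin of unknown bias. Then, under the name of *augmentation*, it makes the ladder log-concave, which improves their bound on the running time. In probabilistic terms, $W+B_n$ is log-concave for large $n$ whenever $W$ is a finitely supported integer random variable and $B_n$ is an independent $\mathrm{Bin}(n,1/2)$. The polynomial form of this fact is due to Handelman [4] (see also [5]).

Both conclusions concern the Toeplitz matrix of the coefficients: the first is about its entries and the second about its $2\times2$ minors. All minors are nonnegative only if the polynomial has real zeros, and augmentation never removes a zero. It is therefore natural to ask: *up to which order is $W+B_n$ totally positive?*

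The sharp results that we know concern the first two orders. The exponent needed for positivity is studied in [2, 15]. Handelman [5] showed that, for $k\ge2$, $(1+x)^n(1+x^k)$ is log-concave exactly when $n\ge k^2-3$, and a bound for general $W$ is left open in [11]. For any fixed order, Katkova [7], building on [8], showed that a large Poisson factor $e^{nx}$ produces that order in a power series attached to Riemann's $\xi$-function. In the opposite direction, Schoenberg's sector theorem [17] bounds the order of a polynomial of degree $N$ with a zero of argument $\varphi\in(0,\pi)$ by $(N-1)\varphi/(\pi-\varphi)$.

We show that, when there is a non-real zero, the order grows linearly, and we compute the slope. It is determined by an ellipse, and can be smaller than Schoenberg's bound by an arbitrarily large factor. When the extremal zeros are simple we also obtain the second term. The closest analogue that we know is continuous: the critical length of the space spanned by $\cos x$, $\sin x$ and the polynomials of bounded degree is given by a zero of a Bessel function [1].

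We start from a determinantal formula for Schur polynomials which is a case of one by Gorin and Panova [3]. It involves Jacobi polynomials with negative parameters, whose asymptotics in other ranges, including Airy behaviour, are treated in [9] and the references there. We derive what we need directly, using invariant half-planes as in the parabola theorem of Saff and Varga [16]. The main difficulty is to exhibit a negative minor. We do so by multiplying by further real linear factors, which cannot lower the order, and tuning them until a minor changes sign.

Section 2 fixes the notation. Section 3 states the results and reduces them to the study of one rational function. Section 4 gives examples and Section 5 lists open problems. Appendix A recalls the standard facts that we use, and Appendix B contains the proofs.

## 2 Notation and Preliminaries

**Definition 2.1 (Total positivity).** A sequence $(R_0,\dots,R_N)$, extended by zeros, is $\mathrm{PF}_r$ if every minor of order at most $r$ of the matrix $(R_{b-a})_{a,b\ge0}$ is nonnegative.

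Thus $\mathrm{PF}_1$ means nonnegative, and $\mathrm{PF}_2$ means nonnegative and log-concave with no internal zeros.

### 2.1 Augmented ladders

Throughout, $C$ is a real polynomial of degree $d$ that is positive on $[0,1]$. Its zeros, repeated according to multiplicity, are $p_1,\dots,p_d$. For every $N\ge d$ there is a unique expansion
$$C(p)=\sum_{k=0}^N R_k\,p^k(1-p)^{N-k}.$$
When the $R_k$ are positive, the terms of this sum divided by $C(p)$ form a fine and connected univariate ladder in the sense of [11]. With $y_l=1-1/p_l$ we have
$$\sum_k R_kx^k=C(0)\,(1+x)^{N-d}\prod_{l=1}^d(1+y_lx), \tag{1}$$
so passing from $N$ to $N+1$ is augmentation.

**Definition 2.2 (Order).** The *order* $r(N)\in\{0,1,\dots,\infty\}$ is the supremum of the $r$ for which $(R_0,\dots,R_N)$ is $\mathrm{PF}_r$.

The order is nondecreasing in $N$, and it is infinite if all zeros of $C$ are real.

*Remark 2.3.* Let $W$ take values in $\{0,\dots,n_0\}$, with positive mass at both ends, and put $C(p)=\sum_i\mathbb P(W=i)\,p^i(1-p)^{n_0-i}$. For $N=n_0+n$ the $R_k$ are proportional to the law of $W+B_n$. The zeros of $C$ are the points $z/(1+z)$, where $z\neq-1$ is a zero of $\mathbb E z^W$. We write $n_r(W)$ for the least $n$ such that the law of $W+B_n$ is $\mathrm{PF}_r$.

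### 2.2 Elliptic coordinates

For $p\in\mathbb C$ define
$$\tau(p)=\frac{|p|+|1-p|-1}{2},\qquad \kappa(p)=\frac{|p|-|1-p|+1}{2}.$$
For $t\ge0$ and $0\le s\le1$ define
$$\mu=s-t+2ts,\qquad \sigma=\sqrt{t(1+t)s(1-s)},\qquad \omega=\mu+2i\sigma .$$
Then $|\omega|=s+t$ and $|1-\omega|=1-s+t$. Hence $(t,s)\mapsto\omega$ is a diffeomorphism from $(0,\infty)\times(0,1)$ onto the upper half-plane, with inverse $(\tau,\kappa)$.

## 3 The order of an augmented ladder

### 3.1 Asymptotics

Assume that $C$ has a non-real zero and let
$$\tau_*=\min\{\tau(\zeta): C(\zeta)=0,\ \operatorname{Im}\zeta>0\}.$$
We call the zeros attaining this minimum *extremal*.

**Theorem 3.1.** *Let $C$ be positive on $[0,1]$ and have a non-real zero. Then $r(N)/N\to\tau_*$ as $N\to\infty$.*

Let $-a_1=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. For $\operatorname{Im}\zeta>0$ set, with the principal sixth root,
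$$c(\zeta)=a_1\sqrt{\tau(\zeta)(1+\tau(\zeta))}\,\Big(\frac{2}{\operatorname{Im}\zeta}\Big)^{1/3}\operatorname{Re}\big[(\zeta(1-\zeta))^{1/6}\big].$$

**Theorem 3.2.** *Suppose in addition that every extremal zero is simple, and let $c_*$ be the minimum of $c(\zeta)$ over the extremal zeros. Then*
$$r(N)=\tau_*N+c_*N^{1/3}+o(N^{1/3}).$$

Inverting these relations gives the number of trials.

**Corollary 3.3.** *Let $W$ and $C$ be as in Remark 2.3, and suppose that $C$ has a non-real zero. Then $n_r(W)\sim r/\tau_*$ as $r\to\infty$. If the extremal zeros are simple, then*
$$n_r(W)=r/\tau_*-c_*\tau_*^{-4/3}r^{1/3}+o(r^{1/3}).$$

In particular, to first order in $r$, a sum of independent variables needs exactly as many trials as its worst summand.

### 3.2 A bound for every order

The case $r=2$ of the next two statements addresses the question left open in [11].

**Proposition 3.4.** *For every $r\ge1$ we have $r(N)\ge r$ as soon as*
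$$N\ge d+r\sum_{l:\ \operatorname{Im}p_l>0}\frac1{\tau(p_l)}.$$

**Corollary 3.5.** *Let $W$ be as in Remark 2.3, and let $M\ge4$ satisfy $(1+|z|)^2/|z|\le M$ for all non-real zeros $z$ of $\mathbb Ez^W$. Then $n_r(W)\le\frac{\pi^2}{6}Mrn_0^2$. If the biases of the trials may be chosen depending on $W$, then at most $7rn_0^2$ trials make the law $\mathrm{PF}_r$, whatever the probabilities of $W$.*

### 3.3 Reduction to one rational function

It is enough to study the consecutive minors $T_{j,k}=\det(R_{k+b-a})_{a,b=1}^j$ (Lemma B.1). Since $T_{j,0}=C(0)^j$ and $T_{j,N}=C(1)^j$ are positive, we assume $0<k<N$ and write
$$t=j/N,\qquad s=k/N.$$
Let $V\sim\mathrm{Beta}(k,N-k)$ and define
$$A_j(p)=\mathbb E(p-V)^j,\qquad v(p)=(1+t)(p-s)+\frac{p(1-p)}{N}\,\frac{A_j'(p)}{A_j(p)},$$
$$U_0=1,\qquad U_{i+1}=\Big(v+\frac{1-p}{N}\Big)U_i+\frac{p(1-p)}{N}U_i'.$$
These functions depend on $(N,j,k)$ but not on $C$.

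**Proposition 3.6.** *If $v$ is finite at $p_1,\dots,p_d$, then $T_{j,k}$ has the same sign as*
$$\Delta=\frac{\det\big(U_i(p_l)\big)_{0\le i<d,\ 1\le l\le d}}{\prod_{l<l'}(p_{l'}-p_l)},$$
*where the quotient is extended by continuity to repeated zeros.*

The ellipse enters through the following inequality.

**Proposition 3.7.** *If $\operatorname{Im}p>0$ and $t\le\tau(p)$, then $v(p)$ is finite and $\operatorname{Im}v(p)\ge\frac12\operatorname{Im}p$. The inequality is strict if $t<\tau(p)$.*

Outside the ellipse, and for large $N$, the function $v$ is close to a root of
$$Q(X)=X^2-(p-\mu)X-\sigma^2,$$
whose discriminant is $(p-\omega)(p-\bar\omega)$. Then $\Delta$ is close to a positive ratio of Vandermonde determinants. This approximation breaks down when $\omega$ passes a zero of $C$.

## 4 Examples

**Example 1 (Two atoms).** A zero $e^{i\varphi}$ of $\mathbb Ez^W$ corresponds to $\zeta=\frac12(1+i\tan\frac\varphi2)$, for which
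$$\tau(\zeta)=\tfrac12\big(\sec\tfrac\varphi2-1\big),\qquad c(\zeta)=a_1\big(\tfrac12\tan\tfrac\varphi2\big)^{2/3}\sec^{1/3}\tfrac\varphi2 .$$
For small $\varphi$ this slope is about $\varphi^2/16$, whereas Schoenberg's bound has slope about $\varphi/\pi$. If $W$ is uniform on the two points $\{0,n_0\}$, with $n_0\geq2$, the extremal angle is $\pi/n_0$. So $\lim_r n_r(W)/r\sim16n_0^2/\pi^2$ as $n_0\to\infty$, and the first bound of Corollary 3.5 has the right order in $r$ and $n_0$.

**Example 2 (A sparse ladder).** For the ladder proportional to $(p^{20},\,p^{10}(1-p)^{10},\,(1-p)^{20})$, it is reported in [11, Example 4] that strict log-concavity takes 203 augmentations. Here $\varphi=\pi/15$, so $\tau_*\approx0.002754$ and $c_*\approx0.329$. In the long run, each further order costs about 363 augmentations.

## 5 Conclusions

Each augmentation adds, asymptotically, $\tau_*$ orders of total positivity to a univariate ladder whose normalising polynomial has a non-real zero. We have not found the second term when an extremal zero is multiple, although we expect it to involve Wronskians of the Airy function. It would also be interesting to know the best slope when the biases of the trials are free, and whether orders above two improve the running time bounds of [11].

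## Appendix A: Background

**Total positivity [6].** The class $\mathrm{PF}_r$ is closed under convolution and under $R_k\mapsto a^kR_k$ for $a>0$. The coefficients of $1+yx$ with $y>0$ are $\mathrm{PF}_r$ for every $r$. In (1), a real zero of $C$ gives $y_l>0$.

**Schur polynomials [10, Chapter I].** If $\sum_kR_kx^k=\prod_{l\le N}(1+y_lx)$, then the minors of $(R_{b-a})$ are skew Schur polynomials in $y_1,\dots,y_N$. Those on consecutive rows are Schur polynomials,
$$s_\lambda=\det\big(y_l^{\lambda_i+N-i}\big)\big/\det\big(y_l^{N-i}\big),$$
and $T_{j,k}$ corresponds to the partition with $k$ parts equal to $j$. By the Littlewood–Richardson rule, every minor of order $j$ is a nonnegative combination of minors on $j$ consecutive rows.

**Obrechkoff's inequality [12].** A polynomial of degree $n$ with nonnegative coefficients has at most $2n\varphi/\pi$ nonzero zeros in the sector $|\arg z|\le\varphi$.

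**The Airy function [13].** The zeros of $\mathrm{Ai}$ are simple and negative. A solution of $f''=zf$ that is not a multiple of $\mathrm{Ai}$ satisfies $f'/f\sim\sqrt z$ as $z\to+\infty$.

## Appendix B: Proofs

**Lemma B.1.** *If $T_{j,k}>0$ for all $1\le j\le r$ and $0\le k\le N$, then $r(N)\ge r$.*

*Proof.* This is Fekete's argument. By Appendix A it suffices to show that the maximal minors $[c_1,\dots,c_j]$ of the matrix $(R_{b-a})_{0\le a<j,\ 0\le b<N+j}$ are positive. We use induction on $j$ and then on $c_j-c_1$.

The cases of $j=1$ and of consecutive columns are the hypothesis. Otherwise take a missing column $c$ between $c_1$ and $c_j$, and let $I=\{c_2,\dots,c_{j-1}\}$. With primes denoting minors on the first $j-1$ rows, the three-term Plücker relation reads
$$[c_1,I,c_j]\,[I\cup c]'=[c_1,I\cup c]\,[I,c_j]'+[I\cup c,c_j]\,[c_1,I]'.$$
By induction $[I,c_j]'\ge0$, and the remaining minors other than $[c_1,I,c_j]$ are positive. ∎

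**Proof of Proposition 3.6.** By (1), $T_{j,k}=C(0)^js_\lambda(y_1,\dots,y_d,1,\dots,1)$, and the exponents $\lambda_i+N-i$ form the set
$$\mathcal E=\{0,\dots,N-k-1\}\cup\{N-k+j,\dots,N+j-1\}.$$
Put $y=1-1/p$ and
$$u=p^{1-N-j}A_j(p)=(1-y)^{N-1}\,\mathbb E\big(1-(1-y)V\big)^j .$$
The substitution $x=1-(1-y)V$ shows that $u$ is a constant multiple of
$$\int_y^1x^j(1-x)^{k-1}(x-y)^{N-k-1}\,dx .$$
The integral from $0$ to $1$ is a polynomial in $y$ of degree less than $N-k$. The integral from $0$ to $y$ is $y^{N-k+j}$ times a polynomial of degree less than $k$. So $u$ lies in the span of $\{y^e:e\in\mathcal E\}$.

The operator $D=-y\frac{d}{dy}=p(1-p)\frac d{dp}$ preserves this span. For $i<N$, the function $D^iu$ vanishes at $y=1$ to order exactly $N-1-i$. Hence $u,Du,\dots,D^{N-1}u$ is a basis of the span, and up to a constant it can replace the monomials in the numerator of $s_\lambda$.

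As the last $N-d$ variables tend to $1$, the determinant becomes block triangular. So $s_\lambda$ is a constant multiple of
$$\frac{\det\big(D^iu(y_l)\big)_{i<d,\ l\le d}}{\prod_{l<l'}(y_{l'}-y_l)\,\prod_l(1-y_l)^{N-d}} .$$
Now $uU_i=\big(D/N+(1-s)(1+t)\big)^iu$ and $y_{l'}-y_l=(p_{l'}-p_l)/(p_lp_{l'})$. Therefore
$$s_\lambda=K\,\Delta\prod_lp_l^{-j}A_j(p_l),$$
with $K$ independent of the $p_l$.

As $p\to\infty$ we have $p^{-j}A_j\to1$ and $U_i\sim(N-1)\cdots(N-i)N^{-i}p^i$. Scale distinct $p_l$ to infinity. Since $s_\lambda(1,\dots,1)>0$, we get $K>0$.

Finally, $p^{-j}A_j(p)=\mathbb E(1-V/p)^j$ is positive for real $p\notin[0,1]$. At non-real points where $v$ is finite it is nonzero, and these factors occur in conjugate pairs. So the product is positive. ∎

**Lemma B.2.** *Let $\rho_j=A_{j+1}/A_j$. Then $\rho_0=p-s$ and*
$$(N+j)\rho_j=(N+2j)p-k-j-\frac{j\,p(p-1)}{\rho_{j-1}}, \tag{2}$$
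$$v=(1+t)\rho_j-t(p+s-1), \tag{3}$$
$$p(p-1)(v'-1)=N\,Q(v). \tag{4}$$
*Moreover $U_i=\alpha_i+\beta_iv$, where $\alpha_i,\beta_i$ are polynomials in $p,t,s,1/N$. At $1/N=0$ they satisfy $X^i\equiv\alpha_i+\beta_iX$ modulo $Q(X)$.*

*Proof.* Integration by parts gives $\mathbb E[V(1-V)f'(V)+(k-NV)f(V)]=0$, and $f(V)=(p-V)^j$ yields (2). Since $A_j'=jA_{j-1}$, equation (3) follows from (2).

Also $\rho_j'=j+1-j\rho_j/\rho_{j-1}$. Eliminating $\rho_{j-1}$ with (2) gives
$$p(p-1)\rho_j'=(N+j)\rho_j^2-\big((N+2j)p-k-j\big)\rho_j+(j+1)p(p-1),$$
which becomes (4) under the substitution (3). The last assertion follows by induction on $i$, using (4) to remove $v'$. ∎

Call $p_0$ *regular for* $(t_0,s_0)$ if $v(p)$ is bounded, uniformly in $N$, for $(p,t,s)$ in a neighbourhood of $(p_0,t_0,s_0)$. This is an open condition, and it is invariant under conjugation of $p_0$.

**Lemma B.3.** *The point $p$ is regular for $(t,s)$ in each of the following cases:*

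1. *$p\notin\mathbb R$ and $t<\tau(p)$;*
2. *$p\notin\mathbb R$, $t=\tau(p)$ and $s\ne\kappa(p)$;*
3. *$p\in\mathbb R\setminus[0,1]$ and $0<s<1$.*

**Proof of Proposition 3.7 and Lemma B.3.** Let $\gamma^2=p(p-1)$, and for $\eta\in\mathbb C$ set
$$\Phi(\eta,t)=\operatorname{Re}\big[\eta((1+2t)p-s-t)\big]-t\,(\operatorname{Re}\eta\gamma)^2-1-t .$$
If $\operatorname{Re}X\ge1$, then $1/X$ lies in the disc with diameter $[0,1]$, so $\operatorname{Re}(\eta^2\gamma^2/X)\le(\operatorname{Re}\eta\gamma)^2$. As $\Phi$ is affine in $t$, induction in (2) shows that
$$\Phi(\eta,0)\ge0\ \text{ and }\ \Phi(\eta,t)\ge0\quad\Longrightarrow\quad\operatorname{Re}(\eta\rho_i)\ge1\ \text{ for all }i\le j. \tag{5}$$
In that case $|\rho_{j-1}|\ge1/|\eta|$, so (2) and (3) bound $v$. Thus $p$ is regular whenever some $\eta$ makes both hypotheses of (5) strict.

Let $H=\operatorname{Im}p>0$ and $E=1+2\tau(p)$. Write $2p-1=\cosh(\xi+i\varphi)$ and $2\gamma=\sinh(\xi+i\varphi)$. Then $E=\cosh\xi$, $2\kappa(p)-1=\cos\varphi$ and $2H=\sinh\xi\sin\varphi$. For $\eta_0=-i(E+1)/(EH)$ and real $\varepsilon$, substitution gives
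$$\Phi(\eta_0,t)=\frac1E\Big(1-\frac t{\tau(p)}\Big),\qquad \frac{d}{d\varepsilon}\Phi\big(\eta_0+\varepsilon,\tau(p)\big)\Big|_{\varepsilon=0}=\kappa(p)-s .$$
This proves cases 1 and 2.

For $t\le\tau(p)$, (5) gives $\operatorname{Im}\rho_j\ge EH/(E+1)$. By (3), $\operatorname{Im}v\ge H(E-t)/(E+1)$, and Proposition 3.7 follows because $\tau(p)=(E-1)/2$.

In case 3, take $\eta=1/(p-1)$ if $p>1$ and $\eta=1/p$ if $p<0$. For every $t$, the value of $\Phi$ is then $(1-s)/(p-1)>0$ or $-s/p>0$ respectively. ∎

**Proof of Proposition 3.4.** Suppose first that $C$ is quadratic, with zeros $\zeta,\bar\zeta$ and $\operatorname{Im}\zeta>0$. Then $\Delta=\operatorname{Im}v(\zeta)/\operatorname{Im}\zeta-1/N$, which is positive for $j<N\tau(\zeta)$ by Proposition 3.7. By Lemma B.1, order $r$ is reached at some degree $N\le2+r/\tau(\zeta)$. In general, factor $C$ over $\mathbb R$ and convolve. ∎

**Proof of Corollary 3.5.** If $\zeta=z/(1+z)$ and $\arg z=\varphi\in(0,\pi)$, then
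$$\frac1{\tau(\zeta)}=\frac{|1+z|\,(1+|z|+|1+z|)}{2|z|\sin^2(\varphi/2)}\le\frac{(1+|z|)^2}{|z|}\cdot\frac{\pi^2}{\varphi^2}.$$
By Obrechkoff's inequality, the $l$-th smallest such argument is at least $l\pi/n_0$. Summing over $l$ in Proposition 3.4 gives the first claim.

For the second, treat the factor with zeros $z,\bar z$ using trials whose generating function is proportional to $1+x/|z|$. After rescaling $x$, this is the case $|z|=1$. So $M$ is replaced by $4$, and $4\pi^2/6<7$. ∎

From now on we consider sequences of triples $(N,j,k)$ with $N\to\infty$ and $(t,s)\to(t_0,s_0)$, and we pass to subsequences freely. In limiting statements, $Q$ and
$$J(X)=X+\mu-\sigma^2/X$$
are evaluated at $(t_0,s_0)$.

Near a regular point, Montel's theorem and Lemma B.2 give a subsequence along which, uniformly,
$$v\to v_\infty,\qquad U_i\to v_\infty^i,\qquad Q(v_\infty)=0 .$$
If $\sigma>0$, this implies
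$$J(v_\infty(p))=p. \tag{6}$$
If $\sigma=0$, then (6) still holds in cases 1 and 2 of Lemma B.3, because Proposition 3.7 excludes $v_\infty\equiv0$. By (6), $v_\infty$ takes distinct values at distinct points and has nonzero derivative. As $J$ preserves the sign of the imaginary part, so does $v_\infty$.

The next lemma describes $v$ near the branch point $\omega$. Put $g(p)=v(p)-(p-\mu)/2$. Given $\zeta$ with $h=\operatorname{Im}\zeta>0$, let
$$q=\zeta(1-\zeta),\qquad\psi=\arg q\in(-\pi,\pi),\qquad\theta=i(2/h)^{1/3}q^{2/3},\qquad\nu=q/\theta .$$
Then $\nu^2=ih\theta/2$, and $\operatorname{Im}\nu<0$ because $\arg\nu=\psi/3-\pi/2$.

The gradient of $\tau$ at $\zeta$ has argument $(\pi+\psi)/2$ and length $\sqrt{\tau(1+\tau)/|q|}$. Hence, as $\omega\to\zeta$ and $\varepsilon\downarrow0$,
$$\tau(\omega+\varepsilon\theta z)-t=\varepsilon\,\frac{c(\zeta)}{a_1}\,\frac{\operatorname{Re}(e^{i\psi/6}z)}{\cos(\psi/6)}+o(\varepsilon), \tag{7}$$
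locally uniformly in $z$.

**Lemma B.4.** *Let $(t,s)\to(\tau(\zeta),\kappa(\zeta))$ and $z_N=N^{2/3}(\zeta-\omega)/\theta$.*

*(a) If $z_N\to z\in\mathbb C$, then $N^{1/3}g(\zeta)\to\nu\,\mathrm{Ai}'(z)/\mathrm{Ai}(z)$ on the Riemann sphere.*

*(b) If $z_N\to\infty$ and $t\le\tau(\zeta)+O(N^{-2/3})$, then $g(\zeta)\to0$.*

*Proof.* Equation (4) reads
$$p(1-p)(g'-\tfrac12)/N+g^2=\tfrac14(p-\omega)(p-\bar\omega).$$
Let $\varepsilon\to0$ with $\Lambda=N\varepsilon^{3/2}\ge1$, and put $G(z)=g(\omega+\varepsilon\theta z)/(\nu\sqrt\varepsilon)$. Then
$$(1+o(1))\,G'/\Lambda+G^2=z+o(1), \tag{8}$$
where the error terms are holomorphic and tend to zero locally uniformly in $z$.

Let $\mathcal H=\{\operatorname{Re}(e^{i\psi/6}z)>0\}$. By (7) and Proposition 3.7, on each compact subset of $\mathcal H$ the function $G$ is eventually holomorphic with $\operatorname{Im}(\nu G)\ge0$. So these functions form a normal family on $\mathcal H$. Dividing (8) by $G^2$ shows that the limit $\infty$ is impossible.

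(a) Take $\Lambda=1$. Every limit of $G$ has the form $f'/f$ with $f''=zf$. On the positive axis $\operatorname{Im}(\nu f'/f)\ge0$, while $\operatorname{Im}\nu<0$. This excludes $f'/f\sim\sqrt z$, so $f$ is a multiple of $\mathrm{Ai}$.

Solutions of a Riccati equation, as maps to the sphere, depend continuously on the coefficients and on the value at $z=1$. The convergence therefore extends to all compact subsets of $\mathbb C$.

(b) Take $\varepsilon=|\zeta-\omega|/|\theta|$, so that $\Lambda\to\infty$. Every limit on $\mathcal H$ satisfies $G^2=z$, and the sign condition gives $G\to-\sqrt z$.

The point $\zeta$ corresponds to $\hat z=z_N/|z_N|$. By (7) we may assume that $\hat z$ converges to a point of $\overline{\mathcal H}$. Then $\hat z+1$ converges to a point of $\mathcal H$. Moreover $\operatorname{Re}\sqrt z$ is bounded below by a positive constant on the horizontal segment from $\hat z+1$ to $\hat z$.

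On this segment $F=G+\sqrt z$ starts at $o(1)$, and satisfies
$$F'/\Lambda=F\,(2\sqrt z-F)+o(1)$$
as long as $|F|\le1$. Fix a small $\delta>0$. For large $N$, wherever $|F|=\delta$, the modulus $|F|$ decreases as $z$ moves to the left. So $|F(\hat z)|\le\delta$, and $g(\zeta)=O(\sqrt\varepsilon)$. ∎

**Lemma B.5.** *Let $p$ and $(t,s)$ range over compact subsets of the upper half-plane and of $(0,\infty)\times(0,1)$.*

*(a) Changing $j$ or $k$ by one transforms $v(p)$ by a Möbius map with coefficients holomorphic in $p$. Up to $O(1/N)$ in the coefficients, this is a uniformly nondegenerate map that fixes each root of $Q$.*

*(b) Fix $p=\zeta$. If $\omega=\zeta+O(N^{-2/3})$ and $1/g(\zeta)=o(N^{1/3})$, then the four changes add $\pm e_1+o(1)$ and $\pm e_2+o(1)$ to $1/g(\zeta)$. Here $e_1,e_2$ depend only on $\zeta$ and are linearly independent over $\mathbb R$.*

*Proof.* By (3), $v$ is an affine function of $w=p-\rho_j$. This $w$ is the mean of $x$ under the normalised complex weight $x^{a-1}(1-x)^{b-1}(p-x)^j$ on $[0,1]$, where $a=k$ and $b=N-k$. By integration by parts, the quadratic
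$$a(1-x)(p-x)-bx(p-x)-(j+1)x(1-x)$$
has mean zero. If $\Omega$ is its monic multiple, the variance of $x$ is therefore $-\Omega(w)$.

Multiplying the weight by $x-c$, where $c\in\{0,1,p\}$, changes the mean to
$$M_c(w)=w-\frac{\Omega(w)}{w-c}.$$
This is an identity between rational functions of $p$. The map $M_c$ is Möbius and fixes the roots of $\Omega$. It is nondegenerate because $\Omega(c)\ne0$.

Raising $j$ applies $M_p$. The weight for $k$ times $x$ equals the weight for $k+1$ times $1-x$, so raising $k$ applies $M_1^{-1}M_0$, up to $O(1/N)$. Under (3) we have $Q(v)=(1+t)^2\Omega(w)$, again up to $O(1/N)$ in the coefficients. This proves (a).

For (b), let $w_*=(\zeta+s+t)/(2+2t)$. Then $g=-(1+t)(w-w_*)$ and $\Omega(w)=(w-w_*)^2$ up to $O(N^{-2/3})$ in the coefficients. In the coordinate $Y=1/(w-w_*)$, and for $Y=o(N^{1/3})$, the map $M_c$ is
$$Y\mapsto Y+\frac1{w_*-c}+O\big(N^{-2/3}(1+|Y|^2)\big).$$
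So $e_1$ and $e_2$ are nonzero real multiples of the limits of
$$\frac1{\zeta-w_*}\qquad\text{and}\qquad\frac1{w_*}+\frac1{1-w_*}.$$
In the limit $\Omega(w_*)=0$, which says that
$$\frac t{\zeta-w_*}=\frac s{w_*}-\frac{1-s}{1-w_*}.$$
As $w_*\notin\mathbb R$, the numbers $1/w_*$ and $1/(1-w_*)$ are independent over $\mathbb R$. Hence so are $e_1$ and $e_2$. ∎

The next lemma turns a deviation of $v$ from the roots of $Q$ into a negative minor.

**Lemma B.6.** *Let $\zeta$ be a zero of $C$ of multiplicity $m$, with $\operatorname{Im}\zeta>0$. Let $(t_0,s_0)\in(0,\infty)\times(0,1)$, and let all zeros other than $\zeta,\bar\zeta$ be regular for $(t_0,s_0)$. Assume one of the following.*

*(a) At $p=\zeta$ the roots $v_\pm$ of $Q$ have different real parts. The first $m$ Taylor coefficients of $v$ at $\zeta$ converge to those of $v_+(p)+Z(p-\zeta)^{m-1}$, where $v_+(p)$ is the holomorphic root through $v_+$ and $0<|Z|<|v_+-v_-|$.*

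*(b) We have $m=1$, $(t_0,s_0)=(\tau(\zeta),\kappa(\zeta))$ and $1/g(\zeta)\to Y\in\mathbb C$, where $\operatorname{Im}Y$ exceeds a certain constant $K_0\geq0$ that depends only on $C$.*

*Then there is an $L$ such that $r(N-2L)<j$ for infinitely many terms of the sequence.*

*Proof.* **Adding real factors.** For real $p\notin[0,1]$ we have $\rho_j\in[p-1,p]$, so $v(p)=p+O(1)$. Hence $v_\infty(J(x))=x$ for real $x$ with $|x|>x_0$, provided $x_0$ is large. We also take $x_0$ so large that these $J(x)$ lie outside $[0,1]$ and are not zeros of $C$. For $x>x_0$ and $x'<-x_0$ let
$$\tilde C(p)=C(p)\,(J(x)-p)^L(p-J(x'))^L .$$
This polynomial has degree $n=d+2L$, and its new zeros are regular by Lemma B.3.

If $r(N-2L)\ge j$, then the coefficients of $\tilde C$ at degree $N$ are $\mathrm{PF}_j$. By Proposition 3.6, it suffices to find $L,x,x'$ for which the limit $\Delta_\infty$ of $\Delta$, formed for $\tilde C$, is negative.

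**The limiting determinant.** Up to a confluent Vandermonde denominator, $\Delta_\infty$ is the determinant of $n$ linear functionals evaluated on $1,X,\dots,X^{n-1}$. At a regular zero, they send a polynomial $f$ to the Taylor coefficients of $f(v_\infty(p))$ of order less than the multiplicity. By Lemma B.2, the first $m-1$ functionals at $\zeta$ have the same form, with $v_+(p)$ in place of $v_\infty(p)$. The last one is
$$\ell(f)=\big[(p-\zeta)^{m-1}\big]f(v_+(p))+Z\,\frac{f(v_+)-f(v_-)}{v_+-v_-}\qquad\text{in case (a)},$$
$$\ell(f)=f(v_*)+f'(v_*)/Y,\quad v_*=i\sigma,\qquad\text{in case (b)}.$$
Here square brackets denote a Taylor coefficient. The functionals at $\bar\zeta$ are the conjugates of those at $\zeta$.

By (6), the $n-2$ functionals other than $\ell$ and $\bar\ell$ amount to Hermite interpolation at distinct nodes. Let $\Pi$ be the monic node polynomial, which is real and has degree $n-2$. In the basis $1,\dots,X^{n-3},\Pi,X\Pi$ the determinant is block triangular. Hence
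$$\Delta_\infty=K(x,x')\,\operatorname{Im}\big(\ell(X\Pi)\,\overline{\ell(\Pi)}\big).$$
The factor $K$ is continuous and nonzero, and it is real by symmetry under conjugation. So it has constant sign on the connected set $\{x>x_0,\ x'<-x_0\}$. It remains to show that, for some $L$, the imaginary part of $\ell(X\Pi)/\ell(\Pi)$ takes both signs.

**Tuning.** Up to a real constant, $\Pi=\Pi_0P_L$, where $\Pi_0$ does not depend on $L,x,x'$ and
$$P_L(X)=(1-X/x)^L(1-X/x')^L .$$
Given $a\in\mathbb R$ and $b>0$, choose $1/x$ and $1/x'$ to be $a/(2L)\pm\sqrt{b/(2L)}$. Then $P_L(X)\to\exp(-aX-bX^2/2)$ locally uniformly as $L\to\infty$.

In case (a), the polynomial $\Pi$ vanishes to order exactly $m-1$ at $v_+$. It does not vanish at $v_-$, by (6). Therefore
$$\ell(\Pi)=\alpha+\beta,\qquad\ell(X\Pi)=\alpha v_++\beta v_-,$$
where, up to the same real constant, $\alpha$ and $\beta$ are fixed nonzero multiples of $P_L(v_+)$ and $P_L(v_-)$. For $m=1$ the claim $\alpha\neq0$ uses $|Z|<|v_+-v_-|$. The quotient is thus $(v_++\xi v_-)/(1+\xi)$, where
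$$\xi=\beta/\alpha\ \longrightarrow\ \xi_0\exp\Big((v_+-v_-)\big(a+\tfrac b2(v_++v_-)\big)\Big),\qquad \xi_0\ne0 .$$
Since $v_++v_-=\zeta-\mu$ is not real, the exponent ranges over an open half-plane bounded by the line $\mathbb R(v_+-v_-)$. This line is not vertical, so the limit of $\xi$ takes every nonzero complex value. Both signs occur.

In case (b), the quotient is $v_*+1/(Y+\Pi'(v_*)/\Pi(v_*))$, and
$$Y+\frac{\Pi'(v_*)}{\Pi(v_*)}\ \longrightarrow\ Y+\frac{\Pi_0'(v_*)}{\Pi_0(v_*)}-a-ib\sigma .$$
There are finitely many possibilities for $\Pi_0$, and none vanishes at $v_*$. Let $K_0$ bound $|\Pi_0'(v_*)/\Pi_0(v_*)|$ over all of them. If $\operatorname{Im}Y>K_0$, then as $(a,b)$ varies the limit covers a neighbourhood of $0$. Again both signs occur.

In either case, fix two pairs $(a,b)$ that give opposite signs, and then take $L$ large. ∎

**Proof of Theorems 3.1 and 3.2: lower bounds.** Real linear factors preserve $\mathrm{PF}_r$ and shift $N$ by at most $d$. So we may assume that $C$ has no real zeros.

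Fix $\eta>0$. By Lemma B.1 we must show that $T_{j,k}>0$ for all $k$ and large $N$, when $j\le(\tau_*-\eta)N$ or, for Theorem 3.2, when $j\le\tau_*N+(c_*-\eta)N^{1/3}$. Suppose that there is a sequence of counterexamples, with $(t,s)\to(t_0,s_0)$.

By Lemma B.3 every zero is regular, unless $(t_0,s_0)=(\tau(\zeta),\kappa(\zeta))$ for an extremal zero $\zeta$. This exception arises only for Theorem 3.2, where $\zeta$ is simple, and it concerns only $\zeta$ and $\bar\zeta$.

In the exceptional case we may assume that $z_N$ converges on the sphere. The limit is not a zero of $\mathrm{Ai}$, because (7) would then give $N^{2/3}(t-\tau_*)\ge c(\zeta)-o(1)$. So Lemma B.4 gives $g(\zeta)\to0$. Thus $v(\zeta)$ tends to the double root of $Q$, which we denote by $v_\infty(\zeta)$. It satisfies (6), and $U_i(\zeta)\to v_\infty(\zeta)^i$ by Lemma B.2.

In all cases, therefore,
$$\Delta\to\prod_{l<l'}\frac{v_\infty(p_{l'})-v_\infty(p_l)}{p_{l'}-p_l},$$
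with derivatives at repeated zeros. By (6) no factor vanishes. Pair each index with the index of a conjugate zero. The factor belonging to such a pair is $\operatorname{Im}v_\infty(p_l)/\operatorname{Im}p_l>0$, and the other factors occur in conjugate pairs. So the limit is positive, which contradicts Proposition 3.6. ∎

**Proof of Theorem 3.1: upper bound.** Suppose that $r(N_0)\ge(\tau_*+2\eta)N_0$ for some $\eta>0$ and infinitely many $N_0$. Put $N=N_0+\lceil\log N_0\rceil$. For every fixed $L$ we then have $r(N-2L)\ge r(N_0)$ eventually. So it suffices to verify Lemma B.6(a) along a sequence with $t_0\le\tau_*+\eta$.

Let $\zeta$ be an extremal zero, of multiplicity $m$. By Lemma B.3, all zeros other than $\zeta,\bar\zeta$ are regular for $(\tau_*,\kappa(\zeta))$. They are therefore regular throughout a small closed square $S\subset(0,\tau_*+\eta)\times(0,1)$ centred at that point.

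As $(t,s)$ goes round $\partial S$, the point $\omega$ winds once round $\zeta$. So the discriminant $(\zeta-\omega)(\zeta-\bar\omega)$ winds once round $0$, and the two roots of $Q$ at $p=\zeta$ are exchanged. On $\partial S$ their distance is at least some $\delta_0>0$.

Round the corners of $N\cdot\partial S$ to obtain a closed lattice path of pairs $(j,k)$, starting on the side where $t<\tau_*$. There $\zeta$ is regular, so we may assume that $v$ converges near $\zeta$ to a root $v_+(p)$. Continue this root along the path. At step $i$, let $\epsilon_i$ be the largest modulus of the first $m$ Taylor coefficients of $v-v_+$ at $\zeta$.

At the start $\epsilon_i=o(1)$. At the end $\epsilon_i\ge\delta_0-o(1)$, because $v$ is the same function and the roots have been exchanged. By Lemma B.5(a) there is a constant $K\geq1$ such that $\epsilon_{i+1}\le K(\epsilon_i+1/N)$ whenever $\epsilon_i$ is small enough.

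Fix a small $\delta>0$ with $2K\delta<\delta_0$, and stop at the first step where $\epsilon_i>\delta$. For large $N$ we then have $\epsilon_i\le2K\delta$. Pass to a subsequence along which $(t,s)$ and the $m$ Taylor coefficients converge at the stopping point. By (4),
$$(v-v_+)(v-v_-)=p(p-1)(v'-1)/N .$$
The first $m-1$ Taylor coefficients of the right side tend to zero, and $v-v_-$ stays away from zero at $\zeta$. Hence only the last of the $m$ coefficients of $v-v_+$ survives. Its limit $Z$ satisfies $\delta\le|Z|<\delta_0$.

In particular, $v$ does not converge near $\zeta$ to a root of $Q$ along any subsequence. So $\zeta$ is not regular for $(t_0,s_0)$, and $t_0\ge\tau(\zeta)$.

Finally, both roots lie in the upper half-plane and $v_+v_-=-\sigma^2$. If their real parts were equal, both would be purely imaginary. Then $\operatorname{Re}\zeta=\mu$ and $\operatorname{Im}\zeta=|v_+|+|v_-|>2\sigma$. This would give $\tau(\zeta)>\tau(\omega)=t_0$, which is impossible. So Lemma B.6(a) applies. ∎

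**Proof of Theorem 3.2: upper bound.** Suppose that $r(N_0)\ge\tau_*N_0+(c_*+\eta)N_0^{1/3}$ for some $\eta>0$ and infinitely many $N_0$. Again put $N=N_0+\lceil\log N_0\rceil$. Let $\zeta$ be an extremal zero with $c(\zeta)=c_*$.

Let $\mathcal D$ be a closed disc centred at $-a_1$ that contains no other zero of $\mathrm{Ai}$ and no zero of $\mathrm{Ai}'$. As $(j,k)$ varies, the points $z_N$ in $\mathcal D$ form a grid of mesh $O(N^{-1/3})$. By Lemma B.4(a), uniformly on this grid,
$$\frac{N^{-1/3}}{g(\zeta)}=\frac{\mathrm{Ai}(z_N)}{\nu\,\mathrm{Ai}'(z_N)}+o(1).$$

Fix $K>0$ and choose a grid point that minimises $|1/g(\zeta)-iK|$. Comparison with the grid point nearest $-a_1$ shows that the minimum is $o(N^{1/3})$. Hence $z_N\to-a_1$ at the minimiser, and its four neighbours also lie in $\mathcal D$. By (7),
$$j=\tau_*N+c_*N^{1/3}+o(N^{1/3}).$$

By Lemma B.5(b), there is a constant $K_1$, depending only on $e_1$ and $e_2$, with the following property for large $N$: if $|1/g(\zeta)-iK|>K_1$, then one of the four neighbours has a smaller value. So the minimum is at most $K_1$.

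Take $K>K_0+K_1$. Along a subsequence, $1/g(\zeta)\to Y$ with $\operatorname{Im}Y>K_0$. The other zeros are regular by Lemma B.3, so Lemma B.6(b) gives an $L$ with $r(N-2L)<j$ infinitely often. This contradicts $j\le r(N_0)\le r(N-2L)$, which holds for all large $N_0$ in the sequence. ∎
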